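\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[theorem]{Definition}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\eps{\varepsilon}
\def\ph{\varphi}
\def\err{\mathfrak e}
\def\vol{\operatorname{vol}}

\begin{document}

\title{Approximate Simulation of Tilings and NP-Hardness for Generalized Multi-Source Weber Problems with Uniform Demand in Dimension at Least Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the generalized multi-source Weber problem with uniform demand and many sources in $\R^n$, $n\geq3$. First, for any set of Wang tiles that tiles the plane, any radius and any tolerance, we construct a polyhedral gauge under which every sufficiently near-optimal layout displays a valid tiling of that radius around all but the tolerated fraction of its sources. Second, for every $N$ we obtain a gauge under which no $N$ shapes, even up to affine maps, describe half of the service regions of such a layout. Thus Gersho's conjecture does not extend to gauges with any bound on the number of cell shapes that depends only on the dimension. Third, we prove that computing the asymptotic optimal cost of a polyhedral gauge is NP-hard in every fixed dimension $n\geq3$. Our gauges are asymmetric for $n=3$ and are norms for $n\geq4$.
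\end{abstract}

\section{Introduction}

The single-source Weber problem asks for a point whose total distance to given demand points is least. Its multi-source version places $k$ sources and serves each demand point from the nearest one. Long, Nam, Tran and Van \cite{LNTV} measured distance by the Minkowski gauge of a convex body $F$, which need not be symmetric. They proved that the global solutions form a nonempty compact set and designed DC algorithms for the problem. Existence and stability were studied further in \cite{HLNY,LNTT}. These results leave open what the global solutions look like, and how much of their geometry is due to the gauge.

The effect of the gauge is isolated by taking uniform demand and letting $k$ grow. The mean cost is then asymptotic to $Q(F)k^{-1/n}$ for a constant $Q(F)$; see \cite{GL,Gruber} for norms. In the Euclidean plane the hexagonal lattice is optimal \cite{FT}. Gersho \cite{Gersho} conjectured that in every dimension the optimal service regions are asymptotically congruent to one polytope; see \cite{CL} for the Euclidean statement. In Euclidean $3$-space the body-centered cubic lattice is the best lattice \cite{BS,Luo}, and \cite{AI,CL} contain partial results for general layouts. In dimensions $7$ and $9$, Agrell and Eriksson \cite{AE} found non-lattice layouts that beat the best lattices they could find for the quadratic cost. All these candidates are crystals with a small unit cell. If that were the general rule, then $Q(F)$ could be found from an optimization problem in a bounded number of variables.

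We show that for general gauges there is no such rule. Fix $n\geq3$.
\begin{itemize}
\item Any Wang tiling rule that can be satisfied on the whole plane is enforced by some polyhedral gauge, up to a prescribed radius and outside a prescribed fraction of the sources (Theorem~\ref{thm:main}).
\item For every $N$, some polyhedral gauge makes $N$ cell shapes insufficient. In particular, all layouts with at most $N$ sources per period miss the optimum by a fixed margin (Theorem~\ref{thm:shapes}).
\item It is NP-hard to decide whether $Q(F)<q$ for a rational polytope $F\subset\R^n$ and a rational $q$ (Theorem~\ref{thm:np}).
\end{itemize}
The gauge depends on the rule, radius and tolerance, or on $N$. It is a norm when $n\geq4$. The results hold for every fixed positive integer power of the distance, including the square. In the earlier hardness results for multi-source problems \cite{FMB,MS}, the instance is encoded in the demand. Here the demand is uniform, and the gauge carries the whole instance.

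We take $F$ close to a space-filling prism. Good layouts are then close to tilings by the prism, whose columns can slide. We show that a convex deformation of the side walls produces an essentially arbitrary interaction between adjacent columns, and we store tiles in the heights of the columns. For $n=3$ these interactions cannot distinguish a triple of columns from its mirror image. Cutting off the six upper corners of the prism breaks the tie, and this is where we use asymmetry. The idea of encoding tilings in ground states comes from lattice models, where the interaction may be chosen freely \cite{GI,Radin}.

Section~\ref{sec:pre} gives the definitions. Section~\ref{sec:cost} estimates the cost for a perturbed prism. Section~\ref{sec:opt} proves the two structural theorems, Section~\ref{sec:np} proves NP-hardness, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}

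Fix integers $n\geq3$ and $r\geq1$. The Weber problem is the case $r=1$. Unless stated otherwise, the positive constants $C,c$ and those in $O(\cdot)$ depend only on $n$ and $r$.

For a compact convex set $F\subset\R^n$ with $0\in\operatorname{int}F$, let $\rho_F(p)=\inf\{t\geq0\mid p\in tF\}$. The generalized multi-source Weber problem is
\begin{equation}\label{weber}
\min\Big\{f_F(x^1,\ldots,x^k)=\sum_{i=1}^m\min_{\ell}\rho_F(a^i-x^\ell)\ \Big|\ x^\ell\in\R^n\Big\}.
\end{equation}
Replacing $F$ by $-F$ gives the sign convention of \cite{LNTV}.

\begin{Definition}
A \emph{layout} is a nonempty finite union $X$ of translates of a full-rank lattice in $\R^n$. Its points are \emph{sources}. Its \emph{cost} and the \emph{Weber constant} of $F$ are
$$\mathcal C_F(X)=(\text{density of }X)^{r/n}\cdot\operatorname*{mean}_{p\in\R^n}\ \min_{x\in X}\rho_F(p-x)^r,\qquad Q(F)=\inf_X\mathcal C_F(X).$$
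The \emph{cell} $V_x$ is the set of points served by $x$, with ties broken in any measurable periodic way.
\end{Definition}

The cost is invariant under dilations of $X$. Means and fractions are taken over a period. Periods are arbitrary, so layouts describe \eqref{weber} in the following sense.

\begin{proposition}\label{prop:finite}
Let $r=1$, and let the $a^i$ be the centers of a partition of $[0,1]^n$ into $m$ equal cubes. Let $k\to\infty$ and $m/k\to\infty$. For any global solutions $x=(x^1,\ldots,x^k)$ of \eqref{weber},
$$k^{1/n}f_F(x)/m\to Q(F)\quad\text{and}\quad\mathcal C_F(\{x^1,\ldots,x^k\}+\Z^n)\to Q(F).$$
\end{proposition}
\begin{proof}
For any sources, $f_F/m$ differs from the corresponding integral over the cube by at most $C_Fm^{-1/n}$, where $C_F$ depends on $F$. Hence
$$Q(F)\leq\mathcal C_F(\{x^1,\ldots,x^k\}+\Z^n)\leq k^{1/n}f_F(x)/m+o(1).$$
Conversely, any layout $Y$ can be scaled to density $k(1-o(1))$ so that at most $k$ of its sources serve the cube. Thus $\limsup k^{1/n}f_F(x)/m\leq\mathcal C_F(Y)$.
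\end{proof}

Next we describe how a layout displays a tiling.

\begin{Definition}
A \emph{rule} consists of a finite set $\mathcal T$ of tiles and two relations $\mathcal R_1,\mathcal R_2\subset\mathcal T^2$. A map $\tau$ from a subset of $\Z^2$ to $\mathcal T$ is \emph{valid} if $(\tau(i),\tau(i+(1,0)))\in\mathcal R_1$ and $(\tau(i),\tau(i+(0,1)))\in\mathcal R_2$ whenever these are defined. Every set of Wang tiles gives a rule.

A \emph{label} is an element of $\mathcal L=\Z_n\times\mathcal T$. A \emph{root} is a vector $e_\lambda-e_\mu\in\Z^{\mathcal L}$ with $\lambda\neq\mu$. A \emph{code with separation} $\sigma>0$ is a map $h\colon\mathcal L\to(-\frac16,\frac16)$ whose linear extension has absolute value at least $\sigma$ on every nonzero sum of at most three roots.
\end{Definition}

For $i\in\Z^{n-1}$, write $[i]=i_1+\cdots+i_{n-1}\bmod n$.

\begin{Definition}
A source $x\in X$ is \emph{$(R,\eta)$-coded} if there are a valid $\tau$ on $\{-R,\ldots,R\}^2$, a residue $\chi\in\Z_n$ and a fixed choice of sign such that, with $\lambda_i=(\chi+[i],\tau(i_1,i_2))$, every point
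$$x\pm\big(i,\ h(\lambda_i)-h(\lambda_0)+2j\big),\qquad(i,j)\in\{-R,\ldots,R\}^{n-1}\times\{-R,\ldots,R\},$$
is within distance $\eta\sigma$ of a source.
\end{Definition}

These points form columns, and for small $\eta$ their height differences determine $\tau$ once the sign is known. They have density $1/2$, so from now on we scale all layouts to density $1/2$.

Let $u_1,\ldots,u_{n-1}$ be the standard basis of $\R^{n-1}$, and let $u_n=-\sum_{j<n}u_j$. We use the inner product $\langle u_j,u_l\rangle=\delta_{jl}-1/n$, while volume remains Lebesgue measure in the standard coordinates. Let $\mathcal V$ consist of the vectors $u_S=\sum_{j\in S}u_j$ with $\emptyset\neq S\subsetneq\{1,\ldots,n\}$. Then $\mathcal V=\mathcal V_+\cup-\mathcal V_+$, where $\mathcal V_+=\{0,1\}^{n-1}\setminus\{0\}$. Put
$$\ell_v(y)=\frac{2\langle v,y\rangle}{\langle v,v\rangle},\qquad P=\{y\mid\ell_v(y)\leq1\ \forall v\in\mathcal V\},\qquad K=P\times[-1,1].$$
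The polytope $P$ is the permutohedron, the Voronoi cell of the lattice $A_{n-1}^*$. For $n=3$ it is a regular hexagon. We use the following standard facts; see \cite{CS}.
\begin{itemize}
\item The translates $P+\Z^{n-1}$ tile face to face, so $\vol K=2$. The dual complex is a triangulation with edge vectors $\mathcal V$.
\item The facets of $P$ are $v/2+\Pi_v$, $v\in\mathcal V$, where $\Pi_v=-\Pi_v=\Pi_{-v}\subset v^\perp$.
\item Adjacent facets correspond to nested sets $S\subset S'$.
\end{itemize}
For nested sets $\langle u_S,u_{S'}\rangle=|S|(n-|S'|)/n>0$, so all dihedral angles of $P$ are obtuse. We write points as $(y,z)$ and call $z$ the \emph{height}.

\begin{lemma}\label{lem:tiling}
Suppose that non-overlapping translates of $K$, including $K$, cover a neighborhood of $K$. Then the side wall of $K$ with normal $v$ is covered either by $K+(v,0)$, or by $K+(v,\theta)$ and $K+(v,\theta-2)$ for some $\theta\in(0,2)$.
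\end{lemma}
\begin{proof}
Consider a horizontal section at a generic height. Suppose that a translate of $P$ covers a relatively open part of a facet of $P$, but not the whole facet. Then one of its faces of codimension two meets the relative interior of that facet. At a generic point of this face, a half-space is divided into two or more obtuse wedges, which is impossible. Hence the neighbor in the section is $P+v$. The wall is therefore covered by non-overlapping prisms over $P+v$, and each has height $2$.
\end{proof}

We call $\theta\in\R/2\Z$ the \emph{shift} of the wall, with $\theta=0$ in the first case. The one or two pieces of the wall are its \emph{contacts}.

\section{The Cost of Layouts for a Perturbed Prism}\label{sec:cost}

\subsection{The Gauge and the Defect}

Let $0<\nu\leq1/10$ and $B\geq1/\nu$. For $v\in\mathcal V_+$, let $\psi_v$ be a convex piecewise affine function on $v^\perp\times\R$ with Lipschitz constant at most $B$ and $|\psi_v(0)|\leq B$. Put $\psi_{-v}(w,z)=\psi_v(-w,-z)$. Let $g(y,z)$ be the maximum of
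\begin{equation}\label{pieces}
\pm z-1\qquad\text{and}\qquad\ell_v(y)-1+\eps^3\psi_v(w,z)\quad(v\in\mathcal V),
\end{equation}
where $w$ is the projection of $y$ onto $v^\perp$. Only when $n=3$, the maximum also includes the six functions
\begin{equation}\label{corners}
\tfrac12\big(\ell_v(y)+\ell_{v'}(y)\big)-1+\eps^2(z-1+\nu)/\nu,
\end{equation}
where $v,v'$ are the normals of adjacent sides of $P$. Define the polytope
$$F=\{g\leq0\}.$$
If $n\geq4$, then $F=-F$. We assume $\eps\leq B^{-C}$ with $C$ large, and write $\err$ for any error of size $O(B^C\eps^c)$.

Put $\ph=(\rho_F^r-1)/r$. On $3K$ we have
\begin{equation}\label{phig}
\ph=g\cdot\big(1+O(B\eps^2+|g|)\big).
\end{equation}
Indeed, write $p=\rho p_0$ with $g(p_0)=0$. Each function $g_\alpha$ in \eqref{pieces} and \eqref{corners} satisfies $g_\alpha(p)=\rho g_\alpha(p_0)+(\rho-1)(1+O(B\eps^2))$. Taking the maximum over $\alpha$ gives \eqref{phig}.

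For a family $(f_j)$ of numbers, let
$$\Delta(f)=\min_jf_j+\sum_j(-f_j)_+.$$
This is $(\min_jf_j)_+$ plus the negative parts of all members except a smallest one. The \emph{defect} of a layout is $D(p)=\Delta\big((\ph(p-x))_{x\in X}\big)\geq0$. It measures the holes and overlaps of $X+F$. Since $\int(-\ph)_+=\vol F/(n+r)$, the \emph{energy per source} is
\begin{equation}\label{energy}
E(X):=2\eps^{-6}\operatorname{mean}D=2\eps^{-6}\left(\frac{2^{r/n}\mathcal C_F(X)-1}{r}+\frac{\vol F}{2(n+r)}\right).
\end{equation}
Thus minimizing the cost is the same as minimizing $E$.

\subsection{Walls and Corners}

We now define the two contributions to $E$. Normalize the measure $dw$ on $v^\perp$ by $dy=d\ell_v\,dw$. Given a shift $\theta$, let $z'\in[-1,1)$ be congruent to $z-\theta$ modulo $2$, and put
$$G_\theta(w,z)=\psi_v(w,z)+\psi_{-v}(w,z'),\qquad W_v(\theta)=\frac14\int_{\Pi_v\times[-1,1]}G_\theta^2\,dw\,dz.$$
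Let $W_v^-(\theta)$ be the same integral after subtracting from $G_\theta$ its mean on each contact. The next lemma shows that convexity puts essentially no restriction on these functions.

\begin{lemma}\label{lem:wall}
Let $U\colon\R/2\Z\to\R$ have $C^3$ norm at most $L$, where $L\geq1/\nu$. There are a convex piecewise affine $\psi_v$ with rational coefficients and a number $W_v^0$ such that, for all $\theta$,
$$W_v(\theta)=W_v^0+U(\theta)+O(\nu^2),\qquad W_v^-(\theta)=W_v^0+U(\theta)+O(\nu^2).$$
The number of pieces of $\psi_v$ and the numerators and denominators of its coefficients are at most $L^C$. Moreover, $\psi_v(w,1)-\psi_v(w,-1)$ is not constant on $\Pi_v$.
\end{lemma}
\begin{proof}
Fix a piecewise polynomial $C^2$ function $s$ on $\Pi_v$ with $\int s=0$, $\int s^2=1$ and $s(w)s(-w)=0$. Let $a$ be the mean of $|w|^2$ on $\Pi_v$. Consider
\begin{align*}
\psi(w,z)&=A(|w|^2-a)+Ss(w)z+S^{-1}\zeta(w,z),\\
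\zeta(w,z)&=M(z^2-\tfrac13)-\tfrac12s(-w)U'(z-1).
\end{align*}
Choose $M=CL$ so that $\partial_z^2\zeta\geq1$, and let $S=M/\nu$. Then $\partial_z^2\psi\geq1/S$, and the mixed derivatives do not depend on $A$. Hence $\psi$ is convex on $\Pi_v\times[-1,1]$ for some $A\leq L^C$. For this function,
$$G_\theta=2A(|w|^2-a)+S\big[s(w)z-s(-w)z'\big]+S^{-1}\big[\zeta(w,z)+\zeta(-w,-z')\big].$$
Both brackets have zero integral in $z$, so they are orthogonal to the first term. The squares of the first two terms have integrals independent of $\theta$. The third term is $O(\nu)$. The remaining cross term contributes
$$\frac14\int_{-1}^1\big[z'U'(z-1)-zU'(-z'-1)\big]dz=\frac12\int_{-1}^1tU'(t+\theta-1)\,dt=U(\theta)-\operatorname{mean}U$$
to $W_v(\theta)$. This proves the first formula. The first two terms of $G_\theta$ have zero integral in $w$. So the mean of $G_\theta$ on a contact is $O(\nu)$, which gives the second formula.

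Finally, let $\psi_v$ be the maximum of rational approximations to the tangent planes of $\psi$ at the points of a grid of mesh $L^{-C}$. This changes $W_v$ and $W_v^-$ by $O(\nu^2)$. The last assertion follows from $\psi(w,1)-\psi(w,-1)=2Ss(w)$.
\end{proof}

For the rest of this subsection, let $n=3$. For $b=(b_1,b_2,b_3)\in[0,1]^3$, put
\begin{equation}\label{fj}
f_1(\xi)=\max\{\xi_3,\,-\xi_2,\,\tfrac12(\xi_3-\xi_2)+b_1\},
\end{equation}
and define $f_2,f_3$ by cyclic permutation. Set
$$\Phi(b;t)=\int_{\xi_1+\xi_2+\xi_3=t}\Delta(f_1,f_2,f_3).$$
The measure is the image of $dy$ under $\xi_j=\ell_{u_j}(y)+t/3$.

Outside a disc of radius $C(1+|t|)$ about the center $(t/3,t/3,t/3)$, the sets $\{f_j\leq0\}$ tile this plane, and the integrand vanishes. Hence $\Phi$ is finite and is Lipschitz on bounded sets. On a concentric disc of radius $c|t|$ we have $\min_jf_j\geq|t|/6$, so
\begin{equation}\label{cubic}
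\Phi(b;t)\geq c|t|^3.
\end{equation}
The function $\Phi(b):=\Phi(b;0)$ is symmetric in $b_1,b_2,b_3$, and $\Phi(0)=0$.

Let $\beta(z)=(z-1+\nu)_+/\nu$ on $[-1,1)$, extended with period $2$. The energy of an edge between columns of heights $z_1,z_2,z_3$ will be
$$T(z_1,z_2,z_3)=\int_{-1}^1\Phi\big(\beta(z-z_1),\beta(z-z_2),\beta(z-z_3)\big)\,dz.$$
The function $T$ is symmetric and invariant under a common translation, and $0\leq T\leq C\nu$. It is $C$-Lipschitz because $\beta$ has total variation $2$ per period. It is not invariant under reflection.

\begin{lemma}\label{lem:chiral}
There are $T_*\geq0$, $c_*>0$ and a rational $\bar h=(\bar h_0,\bar h_1,\bar h_2)\in[-1,1]^3$, all independent of $\nu$, such that
$$T(\nu\bar h)=\nu T_*,\qquad T(-\nu\bar h)=\nu(T_*+c_*).$$
\end{lemma}
\begin{proof}
For $t=0$ at most one $f_j$ is negative, so $\Delta(f)=(\min_jf_j)_+$. Put $a=(\xi_2-\xi_1)/2$, $u=(\xi_1+\xi_2)/2$ and $b_0=\min(b_1,b_2)$. Then $f_3=a+\max(|u|,b_3)$. Raising $b_3$ from $0$ to $x$ changes $f_3$ only in the strip $|u|<x$, where
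$$\min(f_1,f_2)=\max(0,-a,b_0-a/2)+O(x).$$
In this strip the integrand increases by $x-|u|$ for $0\leq a\leq2b_0/3-Cx$. It is unchanged for $a\notin[-x,2b_0/3+Cx]$, and it never increases by more than $x$. Therefore
$$\Phi(b_1,b_2,x)-\Phi(b_1,b_2,0)=c_1x^2\min(b_1,b_2)+O(x^3)$$
for a constant $c_1>0$.

By inclusion and exclusion, $\Phi$ is a sum of three copies of a function of one variable, three copies of a symmetric function of two variables, and a function $\Phi_3$ that vanishes when some $b_j=0$. The last formula gives
$$\Phi_3(b_1,b_2,x)=c_1x^2\min(b_1,b_2)+O(x^3).$$
Let $\omega>0$ be small and rational, and let $p=(1-\omega)/3$. Compare the heights $\nu(0,p,3p)$ and $\nu(0,2p,3p)$. They have the same pairwise distances, so only $\Phi_3$ contributes to the difference of the values of $T$. After division by $\nu$, this difference is
$$\int_0^\omega\big[\Phi_3(x+3p,x+2p,x)-\Phi_3(x+3p,x+p,x)\big]dx=\tfrac13c_1p\,\omega^3+O(\omega^4)>0.$$
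The two triples are mirror images up to translation and order, and both values of $T$ are proportional to $\nu$. Take $\bar h=(0,2p,3p)$.
\end{proof}

\subsection{Lower and Upper Estimates}

Let $R_0$ be a large constant and $\delta=\eps^{1/(n+1)}$. Call a source $x$ \emph{regular} if
$$\int_{x+3R_0K}D\leq\eps^{11/2}.$$

\begin{lemma}\label{lem:regular}
If $x$ is regular, then the sources in $x+(R_0+2)K$ can be moved by $O(\delta)$ so that their translates of $K$ do not overlap and cover $x+R_0K$. If $E(X)\leq B^C$, then all but a fraction $\err$ of the sources are regular.
\end{lemma}
\begin{proof}
A hole or an overlap of $X+F$ of depth $d\leq1$ contributes at least $cd^{n+1}$ to $\int D$. Also $\rho_F=\rho_K(1+O(B\eps^2))$. Hence the sources $x_j$ in question satisfy
$$\max\Big\{0,\ \max_{j\neq l}\big(2-\rho_K(x_j-x_l)\big),\ \max_{p\in x+R_0K}\min_j\rho_K(p-x_j)-1\Big\}\leq C\delta.$$
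In particular, their number is bounded. The left side is a continuous piecewise affine function of the vectors $x_j-x$, which range over a fixed polytope. Such a function is either bounded away from zero, or is at least $c$ times the distance to its zero set. This proves the first assertion.

By Markov's inequality, the points $p$ with $\int_{p+4R_0K}D>\eps^{11/2}$ fill a fraction $\err$ of space. Every other point lies in $x+(1+C\delta)K$ for a regular $x$. So the regular sources have density at least $1/2-\err$.
\end{proof}

We call the moved configuration the \emph{model} at $x$. By Lemma~\ref{lem:tiling} it defines shifts $\theta_v(x)$, which $X$ determines up to $O(\delta)$.

When $n=3$, the vertices of $P$ form two classes modulo $\Z^2$. Choose one vertex from each class. We say that $x$ \emph{owns} the two corresponding vertical edges of its prism. At a generic height, each vertical edge of a tiling has exactly one owner. An edge is \emph{staggered} if the heights of its three columns differ pairwise by at least $1/B$ modulo $2$. We write $T(e)$ for the value of $T$ at the heights around an edge $e$.

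\begin{proposition}\label{prop:estimates}
{\rm(a)} There are pairwise disjoint sets $\Omega_x$, indexed by the regular sources, such that
$$\eps^{-6}\int_{\Omega_x}D\geq\sum_{v\in\mathcal V_+}W_v^-(\theta_v(x))+\sum_e\big(T(e)-C\nu^{3/2}\big)-\err.$$
The last sum runs over the staggered edges owned by $x$.

{\rm(b)} Let $X=\{(i,z_i+2j)\mid i\in\Z^{n-1},\,j\in\Z\}$, where $z_i$ is periodic. Then
$$E(X)\leq\operatorname*{mean}_{x\in X}\Big(\sum_{v\in\mathcal V_+}W_v(\theta_v(x))+\sum_{e\text{ owned by }x}T(e)\Big)+\err.$$
For $n\geq4$, both sums over $e$ are omitted.
\end{proposition}
\begin{proof}
(a) Fix constants $M_1\gg M_2\gg1$.

\emph{Walls.} Take a contact of the model between the prisms of $x$ and $x'$, with normal $v$. Remove a margin $M_1\delta$ along its boundary, and thicken the rest by $M_2\delta$ on both sides. In this slab only $x$ and $x'$ affect $D$, and $g$ is given for both by the wall functions in \eqref{pieces}.

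Define the \emph{gap} $\gamma$ by $\eps^3\gamma=\ell_v(y_{x'}-y_x)-2=O(\delta)$, and put $\xi=\ell_v(y-y_x)-1$. Along a normal segment, the two values of $g$ are
\begin{equation}\label{two}
\xi+\eps^3\psi_v(w,z)\qquad\text{and}\qquad-\xi+\eps^3\big(\gamma+\psi_{-v}(w,z')+O(B\delta)\big),
\end{equation}
where the error does not depend on $\xi$. A direct computation gives
$$\int_\R\Delta(\xi+a,-\xi+a')\,d\xi=(a+a')^2/4.$$
In our case the integrand is supported in the slab. By \eqref{phig}, the integral of $\eps^{-6}D$ along the segment is
\begin{equation}\label{segment}
\tfrac14(1+O(\delta))\big(\gamma+G_\theta(w,z)+O(B\delta)\big)^2.
\end{equation}
Integrate over the trimmed contact and minimize over $\gamma$. The minimizer is $O(B)$, so the trimming and the errors cost only $\err$. The slabs of wall $v$ therefore contribute at least $W_v^-(\theta_v(x))-\err$.

Formula \eqref{segment} applies to all contacts near $x$. Since $x$ is regular, it shows that each such contact of height at least $1/B$ has
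\begin{equation}\label{gap}
|\eps^3\gamma|\leq\eps^{5/2}.
\end{equation}

\emph{Edges.} Let $e$ be a staggered edge owned by $x$. Take the tube of radius $M_2\delta$ around $e$, and remove the heights within $M_1\delta$ of an end of an adjacent prism. At each remaining height only three sources $(y_j,z_j)$ affect $D$.

Let $v_{jl}\in\mathcal V$ point from column $j$ to column $l$. Define $\eps^2\xi_3=\ell_{v_{12}}(y-y_1)-1$, and define $\xi_1,\xi_2$ cyclically. The sum $t=\xi_1+\xi_2+\xi_3$ does not depend on $y$. By \eqref{pieces}, \eqref{corners} and \eqref{gap}, the three values of $g$ are
$$\eps^2\big(f_j(\xi)+O(\eps^{1/2})\big),\qquad\text{with }b_j=\beta(z-z_j)\text{ in \eqref{fj}}.$$

As $z$ increases, $t$ changes only when one source is replaced by the next in its column. Both of these are in contact with the other two sources. By \eqref{gap}, their horizontal positions differ by $O(\eps^{5/2})$. Thus $t$ is constant along $e$ up to $O(\eps^{1/2})$.

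If $|t|$ exceeds a large constant, then the disc used for \eqref{cubic} shows that the tube contributes more than $T(e)$. Otherwise it contributes at least $\int\Phi(b;t)\,dz-\err$. Since $b=0$ outside a set of heights of measure $3\nu$, the Lipschitz bound and \eqref{cubic} give
$$\int\Phi(b;t)\,dz\geq T(e)-C\nu|t|+c|t|^3\geq T(e)-C\nu^{3/2}.$$

Let $\Omega_x$ be the union of these tubes and the slabs with $v\in\mathcal V_+$. Two nearby regular sources are both described by either one's model, up to $O(\delta)$. In a model, each contact and each edge segment is assigned to a single source. Since $M_1\gg M_2\gg1$, all the slabs and tubes are disjoint.

(b) Here $X+K$ is a tiling, and $\gamma=t=0$. The defect vanishes except within $CB\eps^3$ of a side wall or, for $n=3$, within $C\eps^2$ of a vertical edge.

In these tubes around the edges, $D=O(\eps^2)$. By the computation in (a), a horizontal section of a tube carries defect at most $\eps^6(\Phi(b)+\err)$, except for a set of heights of measure $O(\eps^2)$.

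Outside the tubes, $D=O(B\eps^3)$. The points within $CB\eps^3$ of a face of codimension two therefore carry $O(B^3\eps^9)$ per source. On the rest of each wall, \eqref{segment} holds with $\gamma=0$. Adding these contributions proves (b).
\end{proof}

\section{Properties of Optimal Layouts}\label{sec:opt}

\subsection{Simulation of Tiling Rules}

Fix a rule, an integer $R\geq1$ and a rational $\eta\in(0,1)$. We choose rational parameters in the following order.

\emph{Step 1.} Choose $\nu$ so small that $CR^n\sqrt\nu\leq\eta$, with $C$ large.

\emph{Step 2.} Choose a code $h$ with separation $\sigma=c\nu^2|\mathcal L|^{-5}$ such that
$$|h(\chi,\tau)-\nu\bar h_\chi|\leq\nu^2.$$
Here $\bar h$ comes from Lemma~\ref{lem:chiral} if $n=3$, and $\bar h=0$ otherwise. The values of $h$ can be chosen one at a time, since each must avoid only $O(|\mathcal L|^5)$ intervals of length at most $2\sigma$.

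\emph{Step 3.} For $v\in\mathcal V_+$, let $\Theta_v$ be the set of differences
$$h(\chi+[v],\tau')-h(\chi,\tau).$$
We require $(\tau,\tau')\in\mathcal R_j$ if $v=u_j$ with $j\in\{1,2\}$, and $\tau=\tau'$ if $v=u_j$ with $3\leq j<n$. For other $v$ there is no restriction. Since $[v]\neq0$, each element of $\Theta_v$ is the value of $h$ at a unique root.

\emph{Step 4.} Put $\kappa=\nu\sigma/R$. Using translates of a fixed piecewise polynomial bump, choose $U_v\colon\R/2\Z\to[0,1]$ with $C^3$ norm $O(\kappa^{-3})$ that equals $0$ on $\Theta_v$ and equals $1$ at distance at least $\kappa$ from $\Theta_v$. Obtain $\psi_v$ from Lemma~\ref{lem:wall}.

\emph{Step 5.} Choose $B\geq1/\kappa$ as in Section~\ref{sec:cost}. Then choose $\eps$ so that $\delta$ and all the errors $\err$ are at most $\kappa$.

This defines $F$. Put
$$E_0=\sum_{v\in\mathcal V_+}W_v^0+2\nu T_*,$$
with $T_*=0$ for $n\geq4$. Let $q$ be a rational cost whose energy under \eqref{energy} lies between $E_0+\nu^{3/2}$ and $E_0+2\nu^{3/2}$.

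To recover labels from shifts, we need a simple fact about roots. Three points of $\Z^{\mathcal L}$ whose pairwise differences are roots have exactly one of the forms
$$a+\{e_\lambda,e_\mu,e_\pi\}\qquad\text{or}\qquad a-\{e_\lambda,e_\mu,e_\pi\}.$$
We call the triangle \emph{positive} or \emph{negative} accordingly.

\begin{lemma}\label{lem:sign}
If all pairwise differences of four points are roots, then their four triangles have the same sign.
\end{lemma}
\begin{proof}
After a translation and possibly a reflection, the points are $e_\lambda,e_\mu,e_\pi$ and an integer vector $f$ with coordinate sum $1$. Since $|f-e_\lambda|^2=2$, and likewise for $\mu$ and $\pi$, we have $f_\lambda=f_\mu=f_\pi=d$ and $|f|^2=1+2d$. Thus $3d^2\leq1+2d$, so $d\in\{0,1\}$. If $d=1$, then $f=e_\lambda+e_\mu+e_\pi$, which has coordinate sum $3$. Hence $d=0$, and $f$ is a fourth basis vector.
\end{proof}

\begin{proposition}\label{prop:key}
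{\rm(a)} If the rule has a valid map on $\Z^2$, then $Q(F)<q$.

{\rm(b)} For any rule, if $\mathcal C_F(X)\leq q$, then all but a fraction $\eta$ of the sources of $X$ are $(R,\eta)$-coded.
\end{proposition}
\begin{proof}
(a) Restrict a valid map to a $J\times J$ square and repeat it periodically to obtain $\tau$. Apply Proposition~\ref{prop:estimates}(b) with $z_i=h([i],\tau(i_1,i_2))$. All but a fraction $O(1/J)$ of the shifts lie in the sets $\Theta_v$. For $n=3$, every edge has $T(e)=\nu T_*+O(\nu^2)$. Hence
$$E(X)\leq E_0+O(\nu^2+1/J)<E_0+\nu^{3/2}$$
for large $J$.

(b) Call $x$ \emph{tuned} if it is regular and $\theta_v(x)$ is within $\kappa$ of $\Theta_v$ for all $v\in\mathcal V_+$. Let $\alpha$ be the fraction of sources that are not tuned.

In a region where all sources are tuned, all shifts are nonzero. By Lemma~\ref{lem:tiling}, each prism in a model then has prisms stacked directly above and below it. So the sources form approximate columns, indexed locally by $\Z^{n-1}$. Each oriented edge of the dual triangulation carries the unique root whose $h$-value approximates its shift. Around a triangle the shifts add up to zero modulo $2$. By the definition of a code, the three roots add up to zero. Thus each triangle has a sign.

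For $n=3$, triangles correspond to vertical edges, and these edges are staggered. The three labels of a triangle have distinct residues. Up to translation and order, its heights are therefore $\nu\bar h+O(\nu^2)$ if it is positive, and $-\nu\bar h+O(\nu^2)$ if it is negative. Let $\alpha'$ be the fraction of sources $x$ that own a negative triangle and have only tuned sources in $x+R_0K$. Put $\alpha'=0$ for $n\geq4$.

Regular sources are uniformly separated. So the fraction of sources $x$ with an untuned source in $x+R_0K$ is $O(\alpha)$. For these we discard the edge terms. Summing Proposition~\ref{prop:estimates}(a), and using Lemmas~\ref{lem:wall}, \ref{lem:chiral} and~\ref{lem:regular}, we get
$$E(X)\geq E_0+(1-C\nu)\alpha+c_*\nu\alpha'-C\nu^{3/2}.$$
Since $E(X)\leq E_0+2\nu^{3/2}$, it follows that $\alpha+\alpha'\leq C\sqrt\nu$.

Call $x$ \emph{good} if no source within distance $CR$ of $x$ is counted in $\alpha$ or $\alpha'$. By Step~1, all but a fraction $\eta$ of the sources are good. It remains to show that a good source is coded.

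For $n=3$, all triangles near a good source are positive. For $n\geq4$, Lemma~\ref{lem:sign} shows that the triangles of a maximal simplex have a common sign. Adjacent maximal simplices share a triangle, so the sign is constant near $x$. Replacing $X$ by $-X$ preserves the conditions on the shifts and reverses all signs. We may thus assume that the triangles are positive.

Suppose that the edge from $i$ to $i'$ carries the root $e_\mu-e_\lambda$. Assign the label $\lambda$ to $i$. The two edges of a positive triangle at $i$ assign the same label, and the link of $i$ is connected. So we obtain well-defined labels $\lambda_i$, and the edge from $i$ to $i'$ carries $e_{\lambda_{i'}}-e_{\lambda_i}$. By Step~3, $\lambda_i=(\chi+[i],\tau(i_1,i_2))$ for a residue $\chi$ and a valid $\tau$. Errors in position accumulate along paths of length $O(R)$ to at most $CR(\kappa+\delta)\leq\eta\sigma$. Hence $x$ is coded.
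\end{proof}

\begin{theorem}\label{thm:main}
Let $n\geq3$ and $r\geq1$ be integers. Suppose that a rule has a valid map on $\Z^2$, and let $R\geq1$ and $\eta\in(0,1)$. Then there are a code, a rational polytope $F\subset\R^n$ with $0\in\operatorname{int}F$, and $c_0>0$ with the following property. In every layout $X$ of density $1/2$ with
$$\mathcal C_F(X)\leq Q(F)+c_0,$$
all but a fraction $\eta$ of the sources are $(R,\eta)$-coded. If $n\geq4$, then $F=-F$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:key} and take $c_0=q-Q(F)$.
\end{proof}

By Proposition~\ref{prop:finite}, this theorem and the next apply to every global solution of \eqref{weber} with grid demand, after periodic repetition and scaling, once $k$ and $m/k$ are large.

\subsection{Periods and Shapes of Cells}

\begin{theorem}\label{thm:shapes}
For all integers $n\geq3$, $r\geq1$ and $N\geq1$, there are a rational polytope $F\subset\R^n$, symmetric if $n\geq4$, and $c_0>0$ with the following property. Let $X$ have density $1/2$ and $\mathcal C_F(X)\leq Q(F)+c_0$, and let $Y_1,\ldots,Y_N\subset\R^n$ be measurable. Then fewer than half of the sources $x$ sat\-is\-fy
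\begin{equation}\label{shape}
\vol(V_x\,\triangle\,AY_j)\leq c_0\quad\text{for some $j$ and some invertible affine map $A$.}
\end{equation}
In particular, every union of at most $N$ translates of a lattice has cost greater than $Q(F)+c_0$.
\end{theorem}
\begin{proof}
Let $\Gamma$ be the finite group of affine symmetries of $K$, and fix an integer $J>4N|\Gamma|$. Use the rule
$$\mathcal T=\Z_J,\qquad\mathcal R_1=\{(\tau,\tau+1)\},\qquad\mathcal R_2=\{(\tau,\tau)\},$$
with $R=J$ and $\eta=1/8$. Keep all parameters except $\eps$ fixed. In this proof, constants may depend on them. Put $c_0=\min\{q-Q(F),\eps^4\}$, and suppose that the assertion fails along a sequence $\eps\to0$.

Each good source has a \emph{type}, the element of $\Theta_{u_1}$ nearest to its shift $\theta_{u_1}$. Any $J$ consecutive sources in a valid row in direction $u_1$ have distinct types. The rows of length $J$ starting at the good sources of one type are therefore disjoint. So each type accounts for a fraction at most $1/J$ of the sources.

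The numbers $\int_{V_x\triangle(x+F)}|\ph(p-x)|\,dp$ add up to $\int D$ over a period. By Markov's inequality, we may discard a fraction $1/8$ of the sources so that this number and $\int_{\Omega_x}D$ are $O(\eps^6)$ for all the remaining good sources. For these, \eqref{segment} shows that the gaps across the wall $u_1$ are bounded. Since $\vol\{|\ph|\leq\eps^3\}$ and $\vol(F\triangle K)$ are $O(\eps^3)$, we also have
\begin{equation}\label{close}
\vol\big((V_x-x)\,\triangle\,K\big)=O(\eps^3).
\end{equation}

At least a quarter of all sources are good, are not discarded, and satisfy \eqref{shape}. They have at least $J/4$ types. Hence $|\Gamma|+1$ of them have distinct types and use the same $Y_j$. Translate their cells to the origin, and consider the affine maps given by \eqref{shape} from the first cell to each of them. By \eqref{close}, these maps converge along a subsequence to elements of $\Gamma$. Two of the limits coincide. We obtain sources $x,x'$ of distinct types and affine maps $A\to I$ with
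\begin{equation}\label{match}
\vol\big(A(V_x-x)\,\triangle\,(V_{x'}-x')\big)=O(\eps^4).
\end{equation}

An affine vector field tangent to all facets of $K$ vanishes at the vertices, and hence everywhere. Thus $\vol(AK\triangle K)\geq c\|A-I\|$ for $A$ near $I$. It follows from \eqref{close} and \eqref{match} that $A=I+O(\eps^3)$.

Pass to a subsequence along which $\eps^{-3}(A-I)$, the gaps and the shifts converge. Let $v=u_1$. Equating the two expressions in \eqref{two} shows that, over each contact, the boundary of the cell is at $\xi=\eps^3H+o(\eps^3)$, where
$$H(w,z)=\tfrac12\big(\gamma+\psi_{-v}(w,z')-\psi_v(w,z)\big).$$
By \eqref{match}, the profiles $H$ of $x$ and $x'$ differ almost everywhere by an affine function. Each profile is continuous except at the height where its two contacts meet. By the last assertion of Lemma~\ref{lem:wall}, it has a jump there, whatever the two gaps are. These heights differ for distinct types, which is a contradiction.

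Finally, a union of at most $N$ translates of a lattice has at most $N$ cells up to translation.
\end{proof}

\section{Complexity of the Weber Constant}\label{sec:np}

The estimates above are polynomial in the data, so the construction is also a reduction.

\begin{theorem}\label{thm:np}
Fix integers $n\geq3$ and $r\geq1$. Given a rational $q$ and rational inequalities defining a polytope $F\subset\R^n$ with $0\in\operatorname{int}F$, it is NP-hard to decide whether $Q(F)<q$. For $n\geq4$, this remains true for centrally symmetric $F$.
\end{theorem}
\begin{proof}
We reduce from $3$-colorability, which is NP-complete \cite{GJ}. Let a graph have vertex set $\Z_R$. A tile is a tuple $(i,j,a,b)\in\Z_R^2\times\{1,2,3\}^2$ such that $a=b$ if $i=j$, and $a\neq b$ if $ij$ is an edge. The relation $\mathcal R_1$ increases $i$ by one and preserves $j$ and $b$. The relation $\mathcal R_2$ increases $j$ by one and preserves $i$ and $a$.

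A proper coloring gives a valid map on $\Z^2$. Conversely, in a valid $R\times R$ square every pair $(i,j)$ occurs, $a$ depends only on $i$, and $b$ depends only on $j$. The diagonal tiles make these two functions equal, and the edge tiles make them a proper coloring.

Construct $F$ and $q$ with $\eta=1/2$. If the graph is colorable, then $Q(F)<q$ by Proposition~\ref{prop:key}(a). Otherwise no source can be coded, so $Q(F)\geq q$ by Proposition~\ref{prop:key}(b).

It remains to check the running time. In Steps~1--5, the numbers $1/\nu$, $1/\sigma$, $1/\kappa$, $B$ and $1/\eps$ can be taken to be at most polynomial in $R$. The code is found by a greedy search on a grid of polynomial size. The tangent planes in Lemma~\ref{lem:wall} come from explicit piecewise polynomial functions on another such grid. Each $W_v^0$ is needed only up to $O(\nu^2)$, so it may be replaced by $W_v(0)-U_v(0)$. The numbers $W_v(0)$ and $T_*$ are integrals in fixed dimension, and Riemann sums of polynomial size give the required accuracy. Finally, $\vol F$ is computable in polynomial time in fixed dimension, and \eqref{energy} then yields $q$.
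\end{proof}

\section{Conclusion}\label{sec:con}

In dimension three and higher, a polyhedral gauge alone can force the near-optimal solutions of a Weber problem with uniform demand to follow any satisfiable tiling rule, to any prescribed radius and tolerance. Neither the period nor the number of cell shapes has a bound depending only on the dimension, and computing the asymptotic optimal cost is NP-hard.

Our gauge changes with the radius and the tolerance. We therefore have not shown that a single gauge has no optimal periodic layout at all. That would require exact control of the forces between columns. We also leave open whether Theorems~\ref{thm:main}, \ref{thm:shapes} and~\ref{thm:np} hold for norms on $\R^3$, and whether lattices are optimal for all asymmetric gauges in the plane. The Euclidean case of Gersho's conjecture is not affected by our results.

\end{document}
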